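\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\uc}{\underline{c}}
\newcommand{\uw}{\underline{w}}
\newcommand{\ud}{\underline{\delta}}
\newcommand{\ua}{\underline{a}}
\newcommand{\ub}{\underline{b}}
\newcommand{\um}{\underline{m}}
\DeclareMathOperator{\rank}{rank}

\title{The cost of precision in the nonuniform fast Fourier transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard nonuniform fast Fourier transforms do more work per sample as the working precision $\epsilon$ decreases. We prove that such growth is unavoidable, and we determine its rate. An algorithm is allowed unlimited planning, exact arithmetic, and free use of every linear map that does not depend on the samples, including the FFT. Only multiplications by planned numbers are counted. Let $\kappa=\min\{N,\log(1/\epsilon)/\log\log(1/\epsilon)\}$, where $N$ is the size of the transform. For samples near an equispaced grid, the optimal count is $\Theta(qN\kappa^{1/q})$ when the multiplications are arranged in $q\le\log\kappa$ rounds, and there is a corresponding sharp bound in every dimension. The low rank algorithm of Ruiz-Antol\'in and Townsend attains the case $q=1$. With no limit on the number of rounds, the optimal count lies between constant multiples of $N\log\kappa/\log\log\kappa$ and $N\log\kappa$. We also give lower bounds for the inverse transform and for algorithms whose entire structure depends on the samples. In particular, a bounded number of FFTs and $\mathcal{O}(N)$ further linear operations cannot reach precision $N^{-A}$ for every $A$.
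\end{abstract}

\section{Introduction}

The nonuniform discrete Fourier transform (NUDFT) evaluates a Fourier series away from an equispaced grid. It is a basic step in magnetic resonance imaging and in many solvers for differential and integral equations~\cite{FS,GL}. The usual fast algorithms for it, called NUFFTs, combine fast Fourier transforms (FFTs) with a correction for each sample. The cost of the correction grows as the working precision is tightened, and it can account for most of the running time~\cite{FAM}. We ask how much of this cost is necessary.

Let $0<\gamma\le 1/2$ be fixed, and consider the samples
\begin{equation}\label{eq:samples}
x_j=\frac{j+\delta_j}{N},\quad 0\le j\le N-1,\qquad \ud=(\delta_0,\dots,\delta_{N-1})\in[-\gamma,\gamma]^N .
\end{equation}
The NUDFT of type II maps $\uc\in\CC^N$ to $\tilde F\uc$, where
\[
\tilde F_{jk}=\tilde F(\ud)_{jk}=e^{-2\pi\ii x_jk},\qquad 0\le j,k\le N-1 .
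\]
Samples of the form~\eqref{eq:samples} need no sorting and do not cluster, and lower bounds for them are also lower bounds for arbitrary samples. A matrix $M$ is \emph{$\epsilon$-accurate} for $\ud$ if $\|M-\tilde F(\ud)\|_{\max}\le\epsilon$, where $\|\cdot\|_{\max}$ is the largest modulus of an entry. Throughout, $0<\epsilon\le1/16$, logarithms are natural unless marked otherwise, and
\begin{equation}\label{eq:kappa}
p=\log(1/\epsilon),\qquad \kappa=\min\{N,\ p/\log p\}.
\end{equation}

Ruiz-Antol\'in and Townsend~\cite{RT} showed that the entrywise quotient of $\tilde F$ and the DFT matrix $F$ is close to a matrix of rank $K=\mathcal{O}(p/\log p)$. This gives
\begin{equation}\label{eq:RT}
\tilde F\approx\sum_{r=0}^{K-1}D_{\underline u_r}FD_{\underline v_r},
\end{equation}
where $D_{\underline u}$ is the diagonal matrix formed from $\underline u$. The samples enter~\eqref{eq:RT} only through the $KN$ entries of the vectors $\underline u_r$, which are computed in advance. Our cost model keeps this division of labor and makes everything else free. An algorithm has three ingredients:
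\begin{itemize}
\item \emph{Planning (free).} An arbitrary function of the samples produces complex numbers $w_1,\dots,w_S$. Neither its running time nor the size or regularity of its output is restricted.
\item \emph{Fixed linear maps (free).} Any linear map that does not depend on the samples can be applied at any time. This includes FFTs of all sizes, oversampling, and changes of polynomial basis.
\item \emph{Multipliers (counted).} Each $w_s$ multiplies one value that has already been computed. A planned number that is used twice is counted twice. The multiplications form $q$ \emph{rounds} if they can be split into $q$ groups, each of which uses only the input and the results of earlier groups.
\end{itemize}
We call such an algorithm a \emph{scheme}. Formula~\eqref{eq:RT} is a one-round scheme. So are the oversampling methods of~\cite{DR,GL,BMK} when they are applied to the samples~\eqref{eq:samples}, and they use $\mathcal{O}(Np)$ multipliers.

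Let $\cost_q(N,\epsilon)$ be the least number of multipliers in a scheme with at most $q$ rounds that can be planned to be $\epsilon$-accurate for every $\ud\in[-\gamma,\gamma]^N$. Let $\cost_\infty(N,\epsilon)$ be the same quantity with no limit on the rounds.

\begin{theorem}\label{thm:main}
There are constants $c,C,\kappa_0>0$, depending only on $\gamma$, such that for $\kappa\ge\kappa_0$
\begin{align}
c\,qN\kappa^{1/q}&\le\cost_q(N,\epsilon)\le C\,qN\kappa^{1/q},\qquad 1\le q\le\log\kappa,\label{eq:rounds}\\
c\,N\frac{\log\kappa}{\log\log\kappa}&\le\cost_\infty(N,\epsilon)\le C\,N\log\kappa.\label{eq:free}
\end{align}
\end{theorem}

Thus~\eqref{eq:RT} has the optimal order among all one-round schemes whenever $p/\log p\le N$. Further rounds lower the cost, but no number of rounds makes the cost per sample independent of $\epsilon$. The threshold $\kappa_0$ does not depend on $N$, so the theorem applies when $\epsilon$ is fixed and $N\to\infty$.

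One might hope to do better by letting the planner design a different algorithm for each set of samples. To rule this out, consider \emph{programs}. A program is a list of instructions of three kinds: add or subtract two available values, multiply an available value by a complex constant, or apply a DFT to a list of available values. Initially, zero and the entries of $\uc$ are available, and at the end $N$ available values are named as the output. The \emph{work} of a program is the number of instructions of the first two kinds plus the total length of its DFTs. An FFT is therefore charged as if it ran in linear time.

\begin{theorem}\label{thm:programs}
There are constants $c,\mu_0>0$, depending only on $\gamma$, with the following property. Let $\epsilon=N^{-A}$ and $\mu=\min\{N,A\}\ge\mu_0$, and draw $\ud$ uniformly from $[-\gamma,\gamma]^N$. With probability at least $1-N^{-N}$, every program whose matrix is $\epsilon$-accurate for $\ud$ has work at least
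\[
c\,N\frac{\log\mu}{\log\log\mu}.
\]
\end{theorem}

The main idea is to use a Hadamard product to obtain a lower bound. Shifting the $j$th row of a block of $\tilde F$ by $h$ columns multiplies that row by $y_j=e^{-2\pi\ii hx_j}$. Shifting some rows and leaving the others in place costs only two diagonally scaled copies of the matrix. As a result, the determinant of the shifted block has degree at most two in each multiplier of a scheme, however many rounds the scheme has. Products of $\log_2K$ such determinants give every monomial of degree less than $K$ in each $y_j$, up to a common factor (see~\eqref{eq:identity}). A scheme with few multipliers cannot produce so many independent functions. The delicate point is to make this count survive an error $\epsilon$ that does not shrink with $N$.

Error analyses of NUFFTs, such as~\cite{FS,PT,BMK}, bound or optimize the error within a particular family of algorithms. The general lower bounds that we know of concern either exact computation or the uniform transform. Strassen~\cite{Str} proved that exact evaluation of a polynomial at $N$ points takes $\Omega(N\log N)$ multiplications, but he treats the points as inputs, so that planning is charged for. Morgenstern~\cite{Mor} proved an $\Omega(N\log N)$ bound for the DFT with bounded constants. With unrestricted constants, the DFT has recently been computed in $\mathcal{O}(N(\log N)^{1-10^{-13}})$ operations~\cite{OAI}, and a lower bound of order $N\sqrt{\log N}$ has been announced (see the account in~\cite{SFC}). These results on the DFT concern the part of a NUFFT that we give away for free.

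The closest earlier work is by Shoup and Smolensky~\cite{SS}. They found points at which exact evaluation by a circuit of depth $q$ needs size $\Omega(N\log N/\log(2+q/\log N))$, and size $\Omega(qN^{1+1/q})$ when $q$ is sublogarithmic. Their method bounds the dimension of the span of products of matrix entries; see also~\cite{Raz,KV}. Our lower bound in~\eqref{eq:rounds} is a finite precision version of that method. It fails when there are many rounds, and~\eqref{eq:free} and Theorem~\ref{thm:programs} need the determinants described above. The upper bounds adapt remainder trees~\cite{BM}, local polynomial expansions~\cite{AD,Moroz}, and precomputed multivariate reductions~\cite{NZ,HL}.

Our results are asymptotic, and the constants are too weak to say anything about double precision. They concern algorithms that are linear in $\uc$. The upper bounds count only multipliers in exact arithmetic, and we make no claim about their numerical stability. We have not been able to close the factor of $\log\log\kappa$ in~\eqref{eq:free}.

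Section~\ref{sec:two} proves Theorems~\ref{thm:main} and~\ref{thm:programs}, using estimates from Appendix~\ref{sec:app}. Section~\ref{sec:other} treats the transforms of types I and III and the inverse transform, and Section~\ref{sec:multi} treats higher dimensions.

\section{The cost of the transform of type II}\label{sec:two}

We begin with schemes, first with few rounds and then with arbitrarily many. We then pass to programs, and finally construct a scheme that attains the upper bounds.

\subsection{Algorithms with a fixed structure}

Let $\underline g\in\CC^S$ hold the results of the counted multiplications, in the order in which they are performed. A scheme with input $\uc$ and output $\underline f$ is described by
\[
\underline g=D_{\uw}(B_1\uc+B_2\underline g),\qquad \underline f=B_0\uc+B_3\underline g ,
\]
where $B_0,\dots,B_3$ are fixed and $B_2$ is strictly lower triangular. The scheme has $q$ rounds if $B_2$ is strictly block lower triangular with $q$ diagonal blocks. Its matrix is the finite sum
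\begin{equation}\label{eq:scheme}
M(\uw)=B_0+\sum_{l\ge0}B_3D_{\uw}(B_2D_{\uw})^lB_1 .
\end{equation}
The lower bounds use two properties of this matrix.
\begin{itemize}
\item[(P1)] Each entry of $M(\uw)$ has total degree at most one in the multipliers of any single round. Indeed, the variables in each monomial of~\eqref{eq:scheme} come from distinct rounds.
\item[(P2)] For each $s$ we have $M(\uw)=M'+w_s\underline u\,\underline v^{\top}$, where $M'$, $\underline u$ and $\underline v$ do not depend on $w_s$. Indeed, $g_s=w_s\underline v^\top\uc$ with $\underline v$ determined by the earlier multipliers, and a change in $g_s$ moves the output along a vector $\underline u$ determined by the later ones.
\end{itemize}
Given an integer $2\le K\le N/2$, we set
\begin{equation}\label{eq:y}
h=\lfloor N/(2K)\rfloor,\qquad y_j=y_j(\delta_j)=e^{-2\pi\ii h(j+\delta_j)/N},\qquad\text{so that}\quad \tilde F_{j,k+mh}=y_j^m\tilde F_{jk}.
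\end{equation}
We write $[a=b]$ for the number that is $1$ if $a=b$ and $0$ otherwise.

\subsubsection{A lower bound via products of entries}\label{sec:entries}

We prove the lower bound in~\eqref{eq:rounds}. Suppose that a $q$-round scheme with $S$ multipliers can be made $\epsilon$-accurate for every $\ud$. Let $K=\lfloor\kappa/4\rfloor$, and take $\kappa_0$ so large that $K\ge\max\{4,1/\gamma\}$. Define the offsets $\tau_a=-\gamma+2\gamma a/K$ for $0\le a<K$. For each $j$, let $\ell_{ja}(y)=\sum_{m<K}\ell_{jam}y^m$ be the Lagrange polynomial with $\ell_{ja}(y_j(\tau_b))=[a=b]$. By Lemma~\ref{lem:lagrange}, and because $K\log(K^2/\gamma)\le3K\log K\le\kappa\log\kappa\le p$,
\begin{equation}\label{eq:small}
\epsilon\sum_m|\ell_{jam}|\le\epsilon\,(K^2/\gamma)^{K-1}\le\frac{\gamma}{K^2}\le\frac1{8\sqrt K}.
\end{equation}

For $\ub\in\{0,\dots,K-1\}^N$, let $\uw(\ub)$ be an $\epsilon$-accurate plan for the offsets $\delta_j=\tau_{b_j}$. Consider the $K^N\times K^N$ matrix
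\[
\Psi_{\ua\ub}=\prod_{j=0}^{N-1}\Big(\sum_{m=0}^{K-1}\ell_{j,a_j,m}\,M(\uw(\ub))_{j,mh}\Big).
\]
By~\eqref{eq:y} and~\eqref{eq:small}, the $j$th factor differs from $[a_j=b_j]$ by at most $1/(8\sqrt K)$. Lemma~\ref{lem:rank} therefore gives $\rank\Psi\ge(K/2)^N$.

On the other hand, each row of $\Psi$ lists the values of one polynomial in $\uw$ at the points $\uw(\ub)$. By (P1), this polynomial has degree at most $N$ in the $S_r$ multipliers of round $r$. Hence $\rank\Psi\le\prod_r\binom{S_r+N}{N}$, and in particular $S>0$. The binomial theorem gives $\binom{S_r+N}{N}\le(1+s)^N(1+1/s)^{S_r}$ for every $s>0$. Taking $s=S/(qN)$, we obtain
\begin{equation}\label{eq:G}
(K/2)^{1/q}\le G(s),\qquad G(s)=(1+s)(1+1/s)^s .
\end{equation}
We have $K/2\ge\kappa/16\ge\sqrt\kappa$ for $\kappa\ge256$. If $q\le\log\kappa$, the left side of~\eqref{eq:G} is then at least $e^{1/2}$. Since $G$ is increasing and $G(1/8)<3/2$, it follows that $s>1/8$, and so $G(s)\le e(1+s)\le9es$. Thus $\kappa^{1/q}/16\le9es$, which gives
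\[
S\ge qN\kappa^{1/q}/400 .
\]

This argument weakens as $q$ grows. When $q\ge\kappa$, inequality~\eqref{eq:G} is already satisfied with $S=\mathcal{O}(N)$. The reason is that all $N$ factors in a product of entries may involve the same multiplier. To treat long sequential computations we need products in which this cannot happen.

\subsubsection{A lower bound via products of determinants}\label{sec:dets}

Let $K=2^\nu\le N/2$ and $n=\lfloor N/8\rfloor\ge1$, so that $n\ge N/16$. Let $\cJ$ be the set of nearest integers to $lN/n$ for $0\le l<n$. The $n\times n$ block
\[
V=V(\ud)=(\tilde F_{jk})_{j\in\cJ,\ 0\le k<n}
\]
is well conditioned for every $\ud$ (see Lemma~\ref{lem:cond}).

Let $\um\in\{0,\dots,K-1\}^{\cJ}$, and write $m_j=\sum_{t<\nu}2^tm_{jt}$ in binary. For an $N\times N$ matrix $Z$, define $n\times n$ matrices $Z^{\um,t}$ and a number $\varphi_{\um}(Z)$ by
\begin{equation}\label{eq:phi}
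Z^{\um,t}_{jk}=Z_{j,\,k+2^tm_{jt}h}\quad(j\in\cJ,\ 0\le k<n),\qquad \varphi_{\um}(Z)=\prod_{t=0}^{\nu-1}\det Z^{\um,t}.
\end{equation}
The column indices here are less than $N/8+N/4$. By~\eqref{eq:y}, $\tilde F^{\um,t}$ is $V$ with its $j$th row multiplied by $y_j^{2^tm_{jt}}$. Therefore
\begin{equation}\label{eq:identity}
\varphi_{\um}(\tilde F)=(\det V)^\nu\prod_{j\in\cJ}y_j^{m_j}.
\end{equation}
Each row of $Z^{\um,t}$ is taken from one of only two blocks of $Z$. Hence there are zero-one matrices, depending on $\um$ and $t$ but not on $Z$, such that
\begin{equation}\label{eq:twocopies}
Z^{\um,t}=\Pi_0Z\Gamma_0+\Pi_1Z\Gamma_1 .
\end{equation}
By (P2), the coefficient of $w_s$ in $M(\uw)^{\um,t}$ has rank at most two, so the determinant has degree at most two in $w_s$. (This is a variant of the classical fact that the minors of a path matrix are multilinear in the edge weights~\cite{Lin}.) Subtracting a constant matrix from $M(\uw)$ does not affect the argument. We conclude that
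\begin{equation}\label{eq:degree}
\varphi_{\um}(M(\uw)-E)\ \text{has degree at most $2\nu$ in each $w_s$, for every fixed matrix $E$.}
\end{equation}

The polynomials with this property form a space of dimension $(2\nu+1)^S$, whereas~\eqref{eq:identity} exhibits $K^n$ linearly independent functions of the samples. For an exact scheme, this gives $K^n\le(2\nu+1)^S$ at once. A direct perturbation of that argument would require $\epsilon$ to be exponentially small in $N$. In Appendix~\ref{sec:app} we instead expand the error one row at a time, and we repeat the argument at many scales. The result is that a small scheme fails for all but a tiny fraction of the samples.

\begin{theorem}\label{thm:measure}
Let $K=2^\nu$ satisfy $\max\{16,1/\gamma\}\le K\le N/2$ and $2K^2\log K\le p$. Consider a scheme with any number of rounds and
\begin{equation}\label{eq:S0}
S\le S_*=\frac{N\log K}{64\log(2\nu+1)}
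\end{equation}
multipliers. Call $\ud$ \emph{good} if, for some $\uw$, every row of $M(\uw)-\tilde F(\ud)$ has $2$-norm at most $\epsilon\sqrt N$. Then the good vectors are covered by finitely many boxes whose total volume, relative to that of $[-\gamma,\gamma]^N$, is at most $\epsilon^{N/(128K^2)}$.
\end{theorem}

The condition on the rows follows from $\epsilon$-accuracy, and also from the spectral norm bound $\|M-\tilde F\|_2\le\epsilon\sqrt N$.

To obtain the lower bound in~\eqref{eq:free}, let $K$ be the largest power of two not exceeding $\kappa^{1/3}$. For large $\kappa_0$ the hypotheses on $K$ hold, since $2K^2\log K\le K^3\le\kappa\le p$. A scheme with at most $S_*$ multipliers is then inaccurate for some $\ud$, and $S_*\ge cN\log\kappa/\log\log\kappa$.

\subsection{Algorithms whose structure depends on the samples}\label{sec:programs}

We now prove Theorem~\ref{thm:programs}. Let $K=2^\nu$ be the largest power of two not exceeding $\mu^{1/4}$. For large $\mu_0$, the hypotheses on $K$ in Theorem~\ref{thm:measure} hold and $S_*\ge cN\log\mu/\log\log\mu$.

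The \emph{wiring} of a program is what remains when its constants are erased. A wiring with work at most $S_*$ is a scheme with at most $S_*$ multipliers, because additions and DFTs are fixed linear maps. We count these wirings. Since $S_*\le N\nu$, we can append unused additions until the work is exactly $N\nu$. There are then at most $N+N\nu+1\le N^2$ available values. Each unit of work is specified by at most two addresses and one of five labels: addition, subtraction, multiplication, first entry of a DFT list, or later entry of a DFT list. The output is specified by $N$ more addresses. So there are at most
\[
(5N^4)^{N\nu}N^{2N}\le N^{7N\nu}
\]
wirings. By Theorem~\ref{thm:measure}, the probability that at least one of them can be made $\epsilon$-accurate for $\ud$ is at most
\[
N^{7N\nu}\epsilon^{N/(128K^2)}\le N^{N(2\log_2A-\sqrt A/128)}\le N^{-N},
\]
where we used $K\le A^{1/4}$ and took $\mu_0$ large. This proves Theorem~\ref{thm:programs}.

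In particular, no constant $C$ has the property that work $CN$ suffices for precision $N^{-A}$ for all $A$ and all large $N$. At the other extreme, if $\log(1/\epsilon)\ge N^\alpha$ for a fixed $\alpha>0$, then most samples require $\Omega(N\log N/\log\log N)$ operations. By~\cite{OAI}, this is asymptotically more than the exact uniform transform requires.

\subsection{A matching algorithm}\label{sec:upper}

It remains to prove the upper bound in~\eqref{eq:rounds}. The one in~\eqref{eq:free} follows by taking $q=\lfloor\log\kappa\rfloor$. Let
\[
\rho=\kappa^{1/q},\qquad D=\min\{N,\lceil9q\kappa\rceil\},
\]
and let $\beta$ be the largest power of two not exceeding $\max\{1,D/(9\rho)\}$. Then $\beta\le N$, $D/\beta\le18\rho$ and $\beta\le2q\rho^{q-1}$. Moreover, $\beta=1$ if $q=1$. Split the samples into blocks of $\beta$ consecutive ones, and fill the last block with dummy points. There are at most $2N$ points in all. The scheme has two stages.

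\medskip\noindent\textbf{Local expansion.} For each block we form a polynomial $P(z)$ of degree less than $D$ whose coefficients are fixed linear functions of $\uc$. If $D=N$, we take $z=e^{-2\pi\ii x}$ and $P(z)=\sum_kc_kz^k$, and there is no error.

If $D<N$, then $\kappa=p/\log p$ and $D\ge9\rho\beta$. Let $x_*$ be the midpoint of the grid points of the block, and let $z=x-x_*$. At the samples of the block we have $|2\pi kz|\le\pi\beta$. In $\sum_kc_ke^{-2\pi\ii kx_*}e^{-2\pi\ii kz}$, replace $e^{-2\pi\ii kz}$ by its Taylor polynomial of degree $D-1$. The error in each matrix entry is at most
\[
\frac{(\pi\beta)^D}{D!}\le\Big(\frac{e\pi\beta}{D}\Big)^D\le\rho^{-D}\le e^{-9\kappa\log\kappa}\le\epsilon^2 ,
\]
because $\log\kappa\ge\frac12\log p$. This stage uses no multipliers.

\medskip\noindent\textbf{Reduction.} The planner first moves the points $z$ so that they are distinct. By continuity, this can be done while changing each matrix entry by at most $\epsilon/2$. Choose powers of two $\beta=\beta_1\ge\dots\ge\beta_q=1$ whose binary logarithms are as evenly spaced as possible. For $q\ge2$, their consecutive ratios are at most $2\beta^{1/(q-1)}\le8\rho$. Set $D_0=D$ and $D_r=2\beta_r-1$.

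Round $r$ works with sub-blocks of $\beta_r$ points. Each receives, from the block containing it, a polynomial $P$ of degree less than $D_{r-1}$. Write
\[
P=\sum_\alpha z^{\beta_r\alpha}P_\alpha,\qquad\deg P_\alpha<\beta_r .
\]
The sum has at most $\lceil D_{r-1}/\beta_r\rceil\le19\rho$ terms. The planner computes the polynomial $R_\alpha$ of degree less than $\beta_r$ that interpolates $z^{\beta_r\alpha}$ at the points of the sub-block. The scheme passes on
\[
P^{\mathrm{new}}=\sum_\alpha R_\alpha P_\alpha ,
\]
which has degree less than $D_r$ and agrees with $P$ at those points. Each product is formed by evaluating $P_\alpha$ at $D_r$ fixed points, multiplying by the planned values of $R_\alpha$, and interpolating. Evaluation and interpolation at fixed points are free. So the round uses at most $38\rho$ multipliers per point, and none of them depends on the result of another.

After round $q$, each sub-block is a single point and its polynomial is a constant, which is the required output. The error is at most $\epsilon^2+\epsilon/2\le\epsilon$, and the number of multipliers is at most $76\,qN\kappa^{1/q}$. This completes the proof of Theorem~\ref{thm:main}.

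\section{The cost of other nonuniform transforms}\label{sec:other}

The lower bounds are not special to the transform of type II.

\subsection{The transforms of types I and III}

The transform of type I with frequencies $\omega_k=k+\delta_k$ has the matrix $(e^{-2\pi\ii j\omega_k/N})_{jk}=\tilde F(\ud)^\top$. Transposing~\eqref{eq:scheme} and reversing the order of the multipliers gives a scheme with the same numbers of multipliers and rounds. Hence Theorem~\ref{thm:main} holds unchanged for type I. So does Theorem~\ref{thm:programs}, since in Section~\ref{sec:programs} we may apply Theorem~\ref{thm:measure} to the transpose of each wiring.

The transform of type III allows both the samples and the frequencies to be nonuniform. It contains type II as a special case, so the lower bounds in Theorem~\ref{thm:main} apply to it.

\subsection{The inverse transform}

A linear solver with matrix $M$ recovers every coefficient vector $\uc$ from $\tilde F\uc$ with relative error at most $\epsilon/2$ exactly when
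\begin{equation}\label{eq:inv}
\|M\tilde F(\ud)-I\|_2\le\epsilon/2 .
\end{equation}
This covers direct solvers, as well as iterations with planned coefficients such as the Richardson and Chebyshev iterations. It does not cover the conjugate gradient method, which is nonlinear in the data.

\begin{theorem}
Theorem~\ref{thm:measure} remains true if $\ud$ is called good when~\eqref{eq:inv} holds with $M=M(\uw)$ for some $\uw$. Consequently, the lower bounds in~\eqref{eq:free} and Theorem~\ref{thm:programs} hold for the inverse transform, with accuracy defined by~\eqref{eq:inv}.
\end{theorem}

\begin{proof}
If~\eqref{eq:inv} holds, then $M$ is invertible and $M^{-1}-\tilde F=\tilde F\big((M\tilde F)^{-1}-I\big)$. The second factor has norm at most $\epsilon$, and the rows of $\tilde F$ have norm $\sqrt N$. So the rows of $M^{-1}-\tilde F$ have norm at most $\epsilon\sqrt N$.

We repeat the proof of Theorem~\ref{thm:measure} with $M(\uw)^{-1}$ in place of $M(\uw)$. The scheme enters that proof only through the use of~\eqref{eq:degree} to bound $\rank\Psi$ in Lemma~\ref{lem:step}. By~\eqref{eq:twocopies} and the Schur complement formula,
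\[
(\det M)^2\,\det\big((M^{-1}-E)^{\um,t}\big)=\det\begin{pmatrix}M&0&-\Gamma_0\\0&M&-\Gamma_1\\ \Pi_0&\Pi_1&-E^{\um,t}\end{pmatrix}.
\]
By (P2), the right side is a polynomial of degree at most two in each $w_s$. Thus $(\det M)^{2\nu}\varphi_{\um}(M^{-1}-E)$ has the property in~\eqref{eq:degree}. The extra factor multiplies each column of $\Psi$ by a nonzero number, and does not change its rank. The two consequences follow as in Sections~\ref{sec:dets} and~\ref{sec:programs}.
\end{proof}

\section{The cost of the multidimensional transform of type II}\label{sec:multi}

Fix a dimension $d$, let $N=N_1^d$, and let $j$ and $k$ range over $\{0,\dots,N_1-1\}^d$. The samples and the matrix are now
\[
x_j=(j+\delta_j)/N_1,\quad\delta_j\in[-\gamma,\gamma]^d,\qquad\tilde F_{jk}=e^{-2\pi\ii\,x_j\cdot k}.
\]
Define $\cost_q$ and $\cost_\infty$ as before, and let $\kappa=\min\{N_1,p/\log p\}$.

\begin{theorem}\label{thm:multi}
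There are constants $c,C,\kappa_0>0$, depending only on $d$ and $\gamma$, such that for $\kappa\ge\kappa_0$ the bounds~\eqref{eq:free} hold and
\[
c\,qN\kappa^{d/q}\le\cost_q(N,\epsilon)\le C\,qN\kappa^{d/q},\qquad1\le q\le\log\kappa .
\]
\end{theorem}

For $d=2$ and $q=1$, this shows that the product of two ranks in the two-dimensional algorithm of~\cite{RT} cannot be avoided in a single round. It also shows that $d$ rounds reduce the cost per sample to the one-dimensional order $\kappa$, and that fewer rounds do not.

\begin{proof}
We go through the three arguments of Section~\ref{sec:two}, with $N_1$ in place of $N$ in~\eqref{eq:y} and in Lemma~\ref{lem:lagrange}.

\emph{Products of entries.} Take $K=\lfloor\kappa/(4d)\rfloor$. Let each coordinate of each $\delta_j$ range over $\tau_0,\dots,\tau_{K-1}$, so that each sample has $L=K^d$ positions. Use the columns $hm$ with $m\in\{0,\dots,K-1\}^d$, and the tensor products of the Lagrange polynomials for the $d$ coordinates. Since $dK\log(K^2/\gamma)\le p$, estimate~\eqref{eq:small} becomes
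\[
\epsilon\,(K^2/\gamma)^{d(K-1)}\le(\gamma/K^2)^d\le1/(8\sqrt L).
\]
Lemma~\ref{lem:rank} gives $\rank\Psi\ge(K^d/2)^N$, and the upper bound on the rank is unchanged. Hence $(K^d/2)^{1/q}\le G(s)$ with $s=S/(qN)$. For large $\kappa_0$ the left side is at least $e^{1/2}$, so again $G(s)\le9es$. This gives $S\ge cqN\kappa^{d/q}$.

\emph{Products of determinants.} Let $n_1=\lfloor N_1/(8d)\rfloor$ and $n=n_1^d\ge N/(16d)^d$. Let $\cJ$ consist of the indices whose coordinates are nearest integers to numbers $lN_1/n_1$ with $0\le l<n_1$. Let the columns of $V$ be indexed by $\{0,\dots,n_1-1\}^d$. In the proof of Lemma~\ref{lem:cond} there is now one Taylor series for each coordinate. Their product differs from the DFT by at most $(e^{\pi dn_1/N_1}-1)\sqrt n\le(e^{\pi/8}-1)\sqrt n$, so $\|V^{-1}\|_2\le2/\sqrt n$ as before.

In~\eqref{eq:phi}, shift only the first coordinate of $k$. Then $y_j$ depends only on the first coordinate of $\delta_j$, and we take the cubes in Lemma~\ref{lem:step} in these first coordinates. The bound $16\epsilon$ in that proof becomes $4(16d)^{d/2}\epsilon$, which is harmless when $K$ is large in terms of $d$. The lemma then shows that a scheme that is accurate for all samples has $(2\nu+1)^S\ge(K/2)^n$. Choosing $K$ as in Section~\ref{sec:dets} gives the lower bound in~\eqref{eq:free}.

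\emph{The algorithm.} Define $\rho$, $D$ and $\beta_r$ as in Section~\ref{sec:upper}, with $N_1$ in place of $N$. The blocks are cubes of $\beta_r^d$ indices, and padding leaves at most $2^dN$ points. All polynomials have $d$ variables, and all degree bounds apply to each variable separately. The local expansion has error at most $(1+\epsilon^2)^d-1\le\epsilon/2$ for large $\kappa_0$.

The interpolants $R_\alpha$ exist provided that, for each sub-block, the determinant of the interpolation problem is nonzero. This determinant is a polynomial in the points, and it is nonzero on a tensor grid. So an arbitrarily small move of the points in $\CC^d$ makes all of these determinants nonzero. Each reduction has at most $(19\rho)^d$ terms, and each term uses $(2\beta_r-1)^d$ multipliers. The total is at most $76^dqN\kappa^{d/q}$.
\end{proof}

\appendix
\section{Counting determinants in finite precision}\label{sec:app}

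We prove Theorem~\ref{thm:measure} after four lemmas. The first two are also used in Section~\ref{sec:entries}.

\begin{lemma}\label{lem:lagrange}
Let $2\le K\le N/2$, and let $y=y_j$ be as in~\eqref{eq:y}. Let $\tau_0,\dots,\tau_{K-1}$ be equally spaced, with spacing $\sigma/K$, in an interval $\Delta\subset[-1/2,1/2]$ of length $\sigma$. Let $\ell_a(z)=\sum_{m<K}\ell_{am}z^m$ satisfy $\ell_a(y(\tau_b))=[a=b]$. Then, for $\delta,\delta'\in\Delta$,
\[
\sum_m|\ell_{am}|\le\Big(\frac{2K^2}{\sigma}\Big)^{K-1},\qquad
|\ell_a(y(\delta))-\ell_a(y(\delta'))|\le K(2K)^{K-1}\frac{|\delta-\delta'|}{\sigma}.
\]
\end{lemma}

\begin{proof}
Since $h|\delta-\delta'|/N\le1/2$, we have
\[
4h|\delta-\delta'|/N\le|y(\delta)-y(\delta')|\le2\pi h|\delta-\delta'|/N .
\]
The polynomial $\ell_a$ is the product of the $K-1$ factors $(z-y(\tau_b))/(y(\tau_a)-y(\tau_b))$ with $b\ne a$. Each denominator has modulus at least $4h\sigma/(KN)$, which is at least $\sigma/K^2$ because $h\ge N/(4K)$. This gives the first bound. As a function of $\delta\in\Delta$, each factor is bounded by $\pi K/2\le2K$ and has Lipschitz constant at most $2K/\sigma$. This gives the second.
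\end{proof}

The next lemma applies the standard trace bound for the rank (see~\cite{Alon}) to a matrix whose errors are small in each coordinate separately.

\begin{lemma}\label{lem:rank}
Let $X$ be a set of words of length $n$ over an alphabet of size $L$, and let $\theta=1/(8\sqrt L)$. Suppose that $\Psi\in\CC^{X\times X}$ satisfies
\[
|\Psi_{\ua\ua}|\ge(1-\theta)^n,\qquad|\Psi_{\ua\ub}|\le\prod_j\big([a_j=b_j]+\theta\big)\qquad(\ua,\ub\in X).
\]
Then $\rank\Psi\ge2^{-n}|X|$.
\end{lemma}

\begin{proof}
We may assume that $X$ is nonempty. Scale the rows by numbers of modulus one so that the diagonal is positive. The trace is then at least $(7/8)^n|X|$. Each row has squared norm at most $((1+\theta)^2+(L-1)\theta^2)^n\le(82/64)^n$. The trace is at most the sum of the singular values, so the Cauchy--Schwarz inequality gives
\[
\rank\Psi\ge\frac{(\operatorname{tr}\Psi)^2}{\|\Psi\|_{\mathrm F}^2}\ge\Big(\frac{49}{82}\Big)^n|X|\ge2^{-n}|X|.\qedhere
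\]
\end{proof}

The third lemma is the perturbation argument of Duffin and Eachus~\cite{DE}.

\begin{lemma}\label{lem:cond}
The block $V$ of Section~\ref{sec:dets} satisfies $\|V^{-1}\|_2\le2/\sqrt n$ for every $\ud\in[-\gamma,\gamma]^N$.
\end{lemma}

\begin{proof}
The $l$th sample with index in $\cJ$ equals $l/n+\xi_l$, where $|\xi_l|\le1/N$. Set $u_l=2\pi\xi_l$ and $v_k=k-(n-1)/2$, so that $\|\underline u\|_\infty\|\underline v\|_\infty\le\pi n/N\le\pi/8$. Up to a unitary diagonal factor on the left,
\[
V=\sum_{t\ge0}\frac{(-\ii)^t}{t!}D_{\underline u}^tF_nD_{\underline v}^t ,
\]
where $F_n$ is the DFT matrix of size $n$. The terms with $t\ge1$ have total norm at most $(e^{\pi/8}-1)\sqrt n<\sqrt n/2$, and every singular value of $F_n$ equals $\sqrt n$.
\end{proof}

We now show that the good vectors miss most of every cube that is not too small.

\begin{lemma}\label{lem:step}
Let $16\le K=2^\nu\le N/2$ and $Q=(2K)^{K+3}$. Consider a scheme with $S$ multipliers, and a cube in $[-\gamma,\gamma]^{\cJ}$ whose side $\sigma$ satisfies
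\begin{equation}\label{eq:scale}
\epsilon\le\big(\sigma/(2K^2)\big)^{K+1}.
\end{equation}
Divide the cube into $Q^n$ equal closed subcubes. The fraction of them that contain the restriction to $\cJ$ of a good vector is at most $(2/K)^n(2\nu+1)^S$.
\end{lemma}

\begin{proof}
Index the subcubes by $\{0,\dots,Q-1\}^{\cJ}$, and group them by their indices modulo $Q/K$. Each group has $K^n$ members, which we label by $\ua\in\{0,\dots,K-1\}^{\cJ}$. Fix a group. The lower corner of subcube $\ua$ is $(\tau_{j,a_j})_{j\in\cJ}$, where for each $j$ the numbers $\tau_{j,0},\dots,\tau_{j,K-1}$ have spacing $\sigma/K$. Let $X$ be the set of labels whose subcube contains the restriction of a good vector. It suffices to prove that $|X|\le2^n(2\nu+1)^S$.

For each $\ua\in X$, choose such a good vector $\ud(\ua)$ and a corresponding plan $\uw(\ua)$, and set
\[
E(\ua)=M(\uw(\ua))-\tilde F(\ud(\ua)).
\]
Let $\ell_{ja}(z)=\sum_m\ell_{jam}z^m$ be the Lagrange polynomials for the nodes $y_j(\tau_{j,0}),\dots,y_j(\tau_{j,K-1})$. Define
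\[
\psi_{\ua}(Z)=\sum_{\um}\Big(\prod_{j\in\cJ}\ell_{j,a_j,m_j}\Big)\varphi_{\um}(Z),\qquad
\Psi_{\ua\ub}=\frac{\psi_{\ua}\big(M(\uw(\ub))-E(\ua)\big)}{\det V(\ud(\ub))^\nu}\qquad(\ua,\ub\in X).
\]
The shift by $E(\ua)$ removes the error from the diagonal of $\Psi$. It depends only on the row index, so~\eqref{eq:degree} applies. Up to a scaling of the columns, each row of $\Psi$ therefore lists the values at the points $\uw(\ub)$ of a polynomial of degree at most $2\nu$ in each variable. Hence
\begin{equation}\label{eq:rankupper}
\rank\Psi\le(2\nu+1)^S .
\end{equation}

We next estimate the entries of $\Psi$. Fix $\ua$ and $\ub$, and evaluate $\tilde F$, $V$ and $y_j$ at $\ud(\ub)$. The argument of $\psi_{\ua}$ is $Z=\tilde F+Y$, where $Y=E(\ub)-E(\ua)$ has rows of norm at most $2\epsilon\sqrt N$. Let $D^{\um,t}$ be the unitary diagonal matrix with entries $y_j^{2^tm_{jt}}$. Then
\[
Z^{\um,t}=D^{\um,t}(I+H^{\um,t})V,\qquad H^{\um,t}=(D^{\um,t})^{-1}Y^{\um,t}V^{-1}.
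\]
Row $j$ of $H^{\um,t}$ depends on $\um$ only through $m_j$. By Lemma~\ref{lem:cond}, its norm is at most $4\epsilon\sqrt{N/n}\le16\epsilon$.

Expand $\det(I+H^{\um,t})$ as the sum of the principal minors of $H^{\um,t}$. The minor on a set $J_t\subset\cJ$ depends only on the $m_j$ with $j\in J_t$. By Hadamard's inequality, its modulus is at most $(16\epsilon)^{|J_t|}$. Multiply these expansions over $t$, and collect the terms according to $J=J_0\cup\dots\cup J_{\nu-1}$. This gives
\[
\frac{\varphi_{\um}(Z)}{(\det V)^\nu}=\Big(\prod_{j\in\cJ}y_j^{m_j}\Big)\sum_{J\subset\cJ}R_J(\um),\qquad|R_J(\um)|\le\eta^{|J|},\qquad\eta=(1+16\epsilon)^\nu-1,
\]
where $R_\emptyset=1$ and $R_J$ depends only on the $m_j$ with $j\in J$. In the term of $\Psi_{\ua\ub}$ that corresponds to $J$, we can therefore sum exactly over each $m_j$ with $j\notin J$, which produces the factor $\ell_{j,a_j}(y_j)$. By Lemma~\ref{lem:lagrange}, the sum over each $m_j$ with $j\in J$ costs at most $\Lambda=(2K^2/\sigma)^{K-1}$. Thus
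\begin{equation}\label{eq:product}
|\Psi_{\ua\ub}|\le\sum_{J\subset\cJ}(\Lambda\eta)^{|J|}\prod_{j\notin J}|\ell_{j,a_j}(y_j)|=\prod_{j\in\cJ}\big(|\ell_{j,a_j}(y_j)|+\Lambda\eta\big).
\end{equation}
If $\ua=\ub$, then $Y=0$ and $\Psi_{\ua\ua}=\prod_j\ell_{j,a_j}(y_j)$.

Let $\theta=1/(8\sqrt K)$. Since $|\delta_j(\ub)-\tau_{j,b_j}|\le\sigma/Q$, Lemma~\ref{lem:lagrange} gives
\[
\big|\ell_{j,a_j}(y_j)-[a_j=b_j]\big|\le\frac{K(2K)^{K-1}}{Q}=\frac1{16K^3}\le\frac\theta2 .
\]
By~\eqref{eq:scale} and $\sigma\le1$, we have $\epsilon\le\epsilon\Lambda\le1/(4K^4)$. Hence $\eta\le32\nu\epsilon$ and $\Lambda\eta\le8\nu/K^4\le\theta/2$. Together with~\eqref{eq:product}, these bounds show that $\Psi$ satisfies the hypotheses of Lemma~\ref{lem:rank} with $L=K$. That lemma and~\eqref{eq:rankupper} give $2^{-n}|X|\le(2\nu+1)^S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:measure}]
By~\eqref{eq:S0} and $n\ge N/16$, we have $(2\nu+1)^S\le K^{n/4}$. Since $K\ge16$, the fraction in Lemma~\ref{lem:step} is at most $K^{-n/2}$. Let
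\[
T=\Big\lfloor\frac{p}{2K^2\log K}\Big\rfloor\ge1,\qquad\text{so that}\quad T\ge\frac{p}{4K^2\log K}.
\]
For $K\ge16$ we have $(K+1)(K+3)\log(2K)\le2K^2\log K$, and therefore $\epsilon\le Q^{-T(K+1)}$. Also $K^2/\gamma\le K^3\le Q$. It follows that~\eqref{eq:scale} holds for each of the sides $\sigma=2\gamma Q^{-t}$ with $0\le t<T$.

Apply Lemma~\ref{lem:step} to $[-\gamma,\gamma]^{\cJ}$, then to each subcube that contains the restriction of a good vector, and so on for $T$ generations. The surviving subcubes cover the restrictions of all good vectors. Their total relative volume is at most
\[
K^{-nT/2}\le e^{-np/(8K^2)}\le\epsilon^{N/(128K^2)}.
\]
Taking their products with $[-\gamma,\gamma]$ in the remaining coordinates gives the required boxes.
\end{proof}

\end{document}
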